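\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Shat}{\hat{S}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Multi-phase transportation and matching with prescribed phase flows: a sharp one-witness decomposition theorem}
\author{Claude}
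\date{Autonomous unpublished manuscript}

\begin{abstract}
In a $p$-phase transportation problem the links are divided into $p$ phases. Once the flow of each phase is prescribed, a real plan need not be an average of integer plans, and deciding whether an integer plan exists is NP-complete. We prove that $p-1$ spare units of supply restore the classical integrality theorem. Every real plan with integer availabilities, requirements and phase flows is a convex combination of roundings that meet every requirement and every phase flow exactly, and that respect the availabilities once at most one unit is removed from each of the first $p-1$ phases. The number $p-1$ is optimal. No rounding lengthens a phase, and one of them costs no more than the real plan. The result is a case of a decomposition theorem for linear matroid parity over the complex numbers, which also covers weighted phase flows and non-bipartite graphs. In particular, in any edge-colored graph with rational edge weights in $[0,1]$, every point of the matching polytope can be rounded to a matching that loses less than $2$ in the weight of each color, and the constant $2$ is optimal. The proof uses a weighted Cauchy integral formula and is not constructive. For transportation problems with fixed $p$ we derive a deterministic polynomial algorithm.
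\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The time minimization transportation problem asks for a shipping plan whose slowest used link is as fast as possible~\cite{Hammer,GarfinkelRao}. Its theory relies on the integrality theorem: when availabilities and requirements are integers, every real plan is a convex combination of integer plans. These plans use no new link, and one of them costs no more than the real plan. Indivisibility of the commodity therefore costs neither time nor money.

Multi-phase versions divide the links into groups that operate in succession. Jain, Dahiya and Verma~\cite{Jain} minimize the sum of three phase times, and Kaur, Dahiya and Sharma~\cite{Kaur} prescribe the quantity carried by each of two phases. Kamalahasan, Paladugu and Khurana~\cite{KPK} ask that no phase be idle. They observe that a real plan can use every phase when no integer plan does, and that bounds on phase flows do not decide feasibility. They also prove that, when the number $p$ of phases is part of the input, it is strongly NP-complete to decide whether an integer plan carries one unit in each phase. Already with two phases, prescribed flows and time limits express the bipartite exact matching problem~\cite{PY}.

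These difficulties have a common cause. The phases form a third partition of the links, besides origins and terminals, and the integrality theorem holds for only two. This paper determines how much must be conceded to recover it. The answer is one unit of supply for every phase but one, whatever the size of the network and the quantities shipped. Following~\cite{KPK}, we call a link that carries such a distinguished unit a \emph{witness}.

The method is analytic. We encode the instance in a matrix with one complex variable per phase, whose Pfaffian minors enumerate the partial plans. A weighted Cauchy formula then writes a prescribed monomial in terms of these minors. The formula differentiates once in each variable, and this produces one witness per phase. The real plan is what makes the integral converge. The paper makes the following contributions.

\begin{enumerate}
\item \emph{One-witness decomposition} (the main result). We prove a decomposition theorem for linear matroid parity over $\CC$, with any number of disjoint phases and arbitrary positive integer sizes (\cref{thm:main}).
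\item \emph{Transportation plans.} A real plan with integer margins and phase flows is an average of integer allocations with exact requirements, exact phase flows and at most $p-1$ units of excess supply in total (\cref{thm:transport}). With these spare units, the time and the cost of the real plan are attained simultaneously (\cref{cor:rf}).
\item \emph{Arbitrary graphs.} The decomposition holds for $b$-matchings in non-bipartite graphs. It yields a $b$-matching that loses less than twice the largest size in each phase (\cref{thm:graph}).
\item \emph{Sharpness.} Neither the number $p-1$ nor the constant $2$ can be lowered (\cref{prop:sharp}).
\item \emph{Algorithm.} For fixed $p$, an allocation that uses at most $p-1$ spare units and is at least as fast as the best real plan is found in deterministic polynomial time (\cref{prop:alg}).
\end{enumerate}

The closest earlier result is due to Balasubramanian, Kalyanasundaram and Velauthapillai~\cite{BKV}. For a colored edge set $E$ with weights in $[0,1]$, they round a fractional bipartite $b$-matching, or a fractional common independent set of two matroids, in polynomial time with loss $O(\log|E|)$ in each color. They ask whether the logarithm is inherent in the relaxation, and whether the result extends beyond bipartite graphs. \Cref{thm:graph} shows that, for rational weights, the gap is below $2$ in every graph. It does not provide their running time. In general graphs, rounding with a loss of a few edges was obtained for two colors by Yuster~\cite{Yuster} and for three by Aprile and Di Summa~\cite{ADS}. The method of Grandoni et al.~\cite{GRSZ} for $p$ budget constraints has additive loss $O(p^2)$. These results produce a single partial solution, whereas \cref{thm:transport} preserves all requirements, all phase flows and the average flow on every link.

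\Cref{sec:model} fixes the notation, and \cref{sec:decomp} states the main theorem and derives its consequences. \Cref{sec:theory} contains the proof and the lower bounds. \Cref{sec:examples} works through two examples, \cref{sec:discussion} discusses related results and limitations, and \cref{sec:conclusions} concludes.

\section{Problem formulation}\label{sec:model}

\subsection{Data and notation}

There are $m$ origins with availabilities $a_i$ and $n$ terminals with requirements $b_j$. These are non-negative integers with $\sum_ia_i=\sum_jb_j$. Each link $e$ of a finite set $E$ joins an origin to a terminal and has a time $t_e>0$. Parallel links are allowed. The network is \emph{complete} if each origin--terminal pair has exactly one link, as in~\cite{KPK}. The links are partitioned into phases $P_1,\dots,P_p$.

An \emph{allocation} is a vector $Y\in\R_{\ge0}^E$. It is a \emph{plan} if it ships exactly $a_i$ from each origin $i$ and exactly $b_j$ to each terminal $j$. We write $S$ for the set of plans and $\Shat=S\cap\Z^E$. The phase time $T_k(Y)$ is the largest $t_e$ with $e\in P_k$ and $y_e>0$, or $0$ if there is no such link.

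Each link has a positive integer \emph{size} $d_e$, and $\bar d_k\ge1$ is an integer upper bound for the sizes in $P_k$. The \emph{phase flow} is
\begin{equation}\label{eq:F}
F_k(Y)=\sum_{e\in P_k}d_e\,y_e .
\end{equation}
\emph{Unit sizes} means $d_e=\bar d_k=1$ throughout. We identify a set $X$ with its incidence vector $\ind_X$, and write $[q]=\{1,\dots,q\}$.

\subsection{The model}

Given unit sizes and integers $N_1,\dots,N_p$, the \emph{restricted-flow problem} is
\begin{equation}\label{eq:rf}
\OPT=\min\Big\{\sum_{k=1}^pT_k(X):\ X\in\Shat,\ F_k(X)=N_k\ \ (k\in[p])\Big\}.
\end{equation}
Its \emph{real relaxation} has $S$ in place of $\Shat$ and value $\OPT_\R\le\OPT$. The ratio of the two values is unbounded even for $p=2$ (\cref{sec:ring}).

\subsection{Pair systems}

It is convenient to work in the more general setting of linear matroid parity.

\begin{definition}\label{def:pair}
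A \emph{pair system} assigns two vectors $u_e,v_e\in\CC^r$ to each element $e$ of a finite set $E$. A set $I\subseteq E$ is \emph{independent} if the $2|I|$ vectors $u_e,v_e$ $(e\in I)$ are linearly independent. The convex hull of the independent sets is denoted by $\Pol$. The system is \emph{two-sided} if the coordinates are split into two groups, with every $u_e$ supported on the first and every $v_e$ on the second.
\end{definition}

In a loopless multigraph with positive integer vertex capacities $b_i$, a \emph{$b$-matching} is a set of edges of which at most $b_i$ meet each vertex $i$.

\begin{lemma}\label{lem:graph}
The $b$-matchings of a loopless multigraph are the independent sets of a pair system in which $u_e$ and $v_e$ represent the two ends of $e$. A family of these vectors is linearly independent exactly when at most $b_i$ of the corresponding ends lie at each vertex $i$. If the graph is bipartite, the system is two-sided, with the $u_e$ on either prescribed side.
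\end{lemma}

\begin{proof}
Number the edges $1,2,\dots$ and give vertex $i$ its own block of $b_i$ coordinates. Represent the end of $e$ at $i$ by $(1,e,\dots,e^{b_i-1})$ in that block. By the Vandermonde determinant, vectors of this block are independent exactly when there are at most $b_i$ of them. In a bipartite graph, group the blocks by side.
\end{proof}

\section{The one-witness decomposition}\label{sec:decomp}

\subsection{Witnesses and the main theorem}

Fix a pair system and disjoint sets $P_1,\dots,P_q\subseteq E$, with sizes and phase flows as in~\eqref{eq:F}. The remaining elements form a set $P_0$, whose flow is not controlled.

\begin{definition}\label{def:witness}
A \emph{witness set} of $X\subseteq E$ is a set $W\subseteq X\setminus P_0$, with at most one element in each $P_k$, for which one can choose $f_w\in\{u_w,v_w\}$ so that the vectors
\[
u_e,\ v_e\quad(e\in X\setminus W),\qquad f_w\quad(w\in W)
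\]
are linearly independent. In a two-sided system we require $f_w=u_w$. A set is \emph{almost independent} if it has a witness set.
\end{definition}

Thus $X\setminus W$ is independent, and each witness still has room for one of its two ends. Subsets of almost independent sets are almost independent.

\begin{theorem}[One-witness decomposition]\label{thm:main}
In a pair system over $\CC$, every $x\in\Pol$ is a convex combination of almost independent sets $X$ that satisfy
\begin{equation}\label{eq:close}
|F_k(X)-F_k(x)|<\bar d_k\qquad(k\in[q]).
\end{equation}
\end{theorem}

The proof occupies \cref{sec:cauchy,sec:matrix,sec:kernel,sec:ineq,sec:proof}. We first derive the consequences.

\subsection{Transportation plans}

\begin{theorem}\label{thm:transport}
Let $Y\in S$ and $q\le p$. Then $Y$ is a convex combination of integer allocations $X$ with the following properties.
\begin{itemize}
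\item[(i)] $\lfloor y_e\rfloor\le x_e\le\lceil y_e\rceil$ for every link $e$.
\item[(ii)] Every terminal $j$ receives exactly $b_j$, and $|F_k(X)-F_k(Y)|<\bar d_k$ for $k\in[q]$.
\item[(iii)] There is a set $W\subseteq P_1\cup\dots\cup P_q$ of links used by $X$, at most one per phase, such that $X-\ind_W$ ships at most $a_i$ from every origin $i$.
\end{itemize}
If the sizes are unit, all $F_k(Y)$ are integers and $q=p-1$, then $F_k(X)=F_k(Y)$ for all $p$ phases.
\end{theorem}

\begin{proof}
Subtract $\lfloor Y\rfloor$ and reduce the margins accordingly. Delete the links that now carry nothing, and the origins and terminals whose margin is now zero. We may thus assume $0<y_e<1$ for all $e$.

Take the two-sided system of \cref{lem:graph}, with the margins as capacities and the vectors $u_e$ at the terminals. By total unimodularity $Y\in\Pol$. Apply \cref{thm:main}, and keep the sets that have a positive coefficient. They satisfy (i), (iii) and the inequalities in (ii).

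Since $f_w=u_w$, the vectors $u_e$ $(e\in X)$ are independent. Hence each $X$ delivers at most $b_j$ to terminal $j$. The average delivery is $b_j$, so each $X$ delivers exactly $b_j$.

Under the last hypothesis, (ii) forces $F_k(X)=F_k(Y)$ for $k<p$. The equality for $k=p$ follows because $X$ and $Y$ both ship $\sum_jb_j$ in total.
\end{proof}

\begin{corollary}[Time and cost]\label{cor:rf}
Assume unit sizes. Let $Y\in S$ have integer phase flows $N_k$, and let $c\in\R^E$ be any cost vector. Each of the following is achieved by an integer allocation $X$ with $c\cdot X\le c\cdot Y$ and $T_k(X)\le T_k(Y)$ for all $k$.
\begin{itemize}
\item[(a)] All requirements and all phase flows are met exactly, and the availabilities are exceeded by at most $p-1$ units in total.
\item[(b)] $X\in\Shat$, and the phase flows $N_k$ are exceeded by at most $\min\{m,n\}-1$ units in total.
\end{itemize}
\end{corollary}

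\begin{proof}
For (a), take a cheapest member of the decomposition with $q=p-1$. By (i) it uses only links used by $Y$.

For (b), suppose $m\le n$; the other case is symmetric. Since parallel links are allowed, origins, terminals and phases are three arbitrary partitions of $E$. Apply (a) with the roles of origins and phases exchanged.
\end{proof}

Bounds on phase flows do not decide non-idle feasibility~\cite[Section~4.4]{KPK}. The next result shows that one linear program decides it up to one unit per phase, and does the same for arbitrary lower bounds.

\begin{corollary}[Lower bounds on phase flows]\label{cor:quota}
Assume a complete network and unit sizes, and let $N_1,\dots,N_p$ be integers. Suppose that some $Y\in S$ has $F_k(Y)\ge N_k+1$ for $k<p$ and $F_p(Y)>N_p-1$. Then some $X\in\Shat$ has $F_k(X)\ge N_k$ for all $k$.
\end{corollary}

\begin{proof}
Apply \cref{thm:transport} with $q=p-1$, and choose a member $X'$ with $F_p(X')\ge F_p(Y)$. By integrality, $F_p(X')\ge N_p$ and $F_k(X')\ge N_k+1$ for $k<p$. So $X'-\ind_W$ meets all the lower bounds. Its residual margins are non-negative integers with equal totals, and the northwest corner rule completes it to a plan.
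\end{proof}

\subsection{Matchings in arbitrary graphs}

\begin{theorem}\label{thm:graph}
Let $x$ lie in the convex hull of the $b$-matchings of a loopless multigraph, and let $P_1,\dots,P_q$ be disjoint sets of edges. Then $x$ is a convex combination of edge sets that satisfy~\eqref{eq:close} and become $b$-matchings when at most one edge of each $P_k$ is deleted. Consequently, for every $c\in\R^E$ supported on $P_0$, there is a $b$-matching $M$ with $c\cdot M\ge c\cdot x$ and
\[
0\le F_k(x)-F_k(M)<2\bar d_k\qquad(k\in[q]).
\]
\end{theorem}

\begin{proof}
The first statement follows from \cref{lem:graph,thm:main}. Choose a member $X$ with $c\cdot X\ge c\cdot x$ and delete its witnesses. The resulting $b$-matching $M$ has $F_k(M)>F_k(x)-2\bar d_k$. While $F_k(M)>F_k(x)$ for some $k$, delete an edge of $M\cap P_k$. This preserves the lower bounds, and no deletion changes $c\cdot M$.
\end{proof}

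For rational weights in $[0,1]$, put the edges of weight zero in $P_0$ and multiply by a common denominator. The loss in each color is then less than $2$. For unit sizes the theorem gives $|M\cap P_k|\ge\lfloor F_k(x)\rfloor-1$.

\subsection{The algorithm}

For fixed $p$, \cref{thm:transport} confines the search for a rounding to polynomially many candidates.

\begin{algorithm}[htbp]
\caption{Restricted flow with $p-1$ spare units}\label{alg}
\begin{algorithmic}[1]
\Require An instance of~\eqref{eq:rf} with rational times and a feasible real relaxation.
\State For each choice of a time limit in $\{0\}\cup\{t_e:e\in P_k\}$ for every phase $k$, test whether a real plan with phase flows $N_k$ obeys the limits.
\State For feasible limits of least sum, compute a vertex $Y$ of the polytope of such plans.
\State Choose a spanning forest of the support of $Y$. Let $E'$ be the set of the other links of the support.
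\For{each vector $a'=a+\sum_{l=1}^{p-1}(\ind_{i_l}-\ind_{i'_l})$ with $i_l,i'_l\in[m]$, and each rounding of $Y$ on $E'$}
\State Find, if they exist, flows on the forest that give margins $a'$ and $b$. Call the result $X$.
\If{$X$ satisfies (i)--(iii) of \cref{thm:transport} with $q=p-1$} \Return $X$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For fixed $p$, \cref{alg} runs in polynomial time. It returns an integer allocation $X$ with exact requirements, exact phase flows, total excess supply at most $p-1$, and $\sum_kT_k(X)\le\OPT_\R$.
\end{proposition}

\begin{proof}
Lines 1 and 2 solve $O((|E|+1)^p)$ linear programs and yield $\sum_kT_k(Y)=\OPT_\R$. The vectors with zero margins that vanish outside the support of $Y$ form a space of dimension $|E'|$. On this space $\sum_kF_k=0$. Since $Y$ is a vertex, $(F_1,\dots,F_{p-1})$ is therefore injective on it, and $|E'|\le p-1$. The loop thus has at most $(2m^2)^{p-1}$ iterations.

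Flows on a forest are determined by their margins and are found by removing leaves. Property (iii) is tested by trying at most $(|E|+1)^{p-1}$ sets. Every member of the decomposition of $Y$ has origin totals of the form $a'$, so it occurs among the candidates. Hence the algorithm returns an allocation, and (i)--(iii) give the stated properties.
\end{proof}

\section{Theoretical analysis}\label{sec:theory}

Integrals are taken with respect to Lebesgue measure. We write $\partial_k=\partial/\partial\zeta_k$, $\dbar_k=\partial/\partial\bar\zeta_k$, $\zeta^\nu=\prod_k\zeta_k^{\nu_k}$ and $F=(F_1,\dots,F_q)$.

\subsection{A Cauchy formula}\label{sec:cauchy}

Consider polynomials in anticommuting variables $\theta_1,\dots,\theta_q,\eta_1,\dots,\eta_q$ whose coefficients are smooth functions of $\zeta\in\CC^q$. For $K\subseteq[q]$, let $[g]_K$ be the coefficient of $\prod_{k\in K}\theta_k\eta_k$ in $g$. Fix $z\in\CC^q$. Define a linear map $D$ by
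\[
D\theta_k=z_k-\zeta_k,\qquad D\eta_k=0,\qquad Df=\sum_k\eta_k\,\dbar_kf\quad\text{for functions }f,
\]
and by the rule $D(gh)=(Dg)h+(-1)^{\deg g}g\,Dh$. The map $D^2$ is a derivation that vanishes on the variables and on functions, so $D^2=0$.

The next lemma is the weighted integral formula of Berndtsson and Andersson~\cite{BA}, in the formulation of Andersson~\cite{Andersson}. We include a proof.

\begin{lemma}\label{lem:cauchy}
If $g$ has compact support and $Dg=0$, then
\[
[g]_\emptyset(z)=(-1/\pi)^q\int_{\CC^q}[g]_{[q]} .
\]
\end{lemma}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. Write $g=g_0+\theta_qg_1+\eta_qg_2+\theta_q\eta_qg_3$, where the $g_i$ contain neither $\theta_q$ nor $\eta_q$. Let $D'$ be the analogue of $D$ for the first $q-1$ coordinates. The terms of $Dg=0$ that do not contain $\theta_q$ give
\[
D'g_0=(\zeta_q-z_q)g_1,\qquad \dbar_qg_0=D'g_2+(\zeta_q-z_q)g_3 .
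\]
Put $G_i(\zeta_q)=\int_{\CC^{q-1}}[g_i]_{[q-1]}$. The coefficient $[D'g_2]_{[q-1]}$ is a sum of derivatives of compactly supported functions, so its integral is zero. Hence $\dbar_qG_0=(\zeta_q-z_q)G_3$, and the Cauchy--Pompeiu formula gives
\[
G_0(z_q)=-\frac1\pi\int_\CC\frac{\dbar_qG_0}{\zeta_q-z_q}=-\frac1\pi\int_{\CC^q}[g]_{[q]} .
\]
On the slice $\zeta_q=z_q$ we have $D'g_0=0$. By induction, $[g]_\emptyset(z)=(-1/\pi)^{q-1}G_0(z_q)$.
\end{proof}

\subsection{The matrix of a pair system}\label{sec:matrix}

By adding an unused coordinate we may assume that $r$ is even. Fix $\alpha\in\CC^E$ and write $\alpha^X=\prod_{e\in X}\alpha_e$. The letter $C$ denotes constants that depend only on the pair system, the phases and the sizes, and not on $\alpha$ or $\zeta$.

Let $\mu_e(\zeta)=\zeta_k^{d_e}$ for $e\in P_k$, $k\ge1$, and $\mu_e=1$ for $e\in P_0$. We use Lov\'asz's skew-symmetric matrix for matroid parity~\cite{Lovasz},
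\[
A(\zeta)=\sum_{e\in E}\alpha_e\,\mu_e(\zeta)\,(u_ev_e^T-v_eu_e^T),
\]
and the following smooth functions of $\zeta$:
\begin{gather*}
\Delta=\det(\Id+AA^*)^{1/2},\qquad R_1=(\Id+A^*A)^{-1/2},\qquad R_2=(\Id+AA^*)^{-1/2},\\
B=-A^*R_2^2,\qquad Z_j=R_1(\partial_jA)^*R_2 .
\end{gather*}
The matrices $R_1$ and $R_2$ have operator norm at most $1$. Using $\Id-A^*R_2^2A=R_1^2$ and $\partial_k\log\Delta^2=-\tr((\partial_kA)B)$, we obtain
\begin{equation}\label{eq:deriv}
\dbar_jB=-R_1Z_jR_2,\qquad \dbar_j\partial_k\log\Delta^2=\tr(Z_k^*Z_j).
\end{equation}
Let $H_K$ be the Gram determinant $\det(\tr(Z_k^*Z_j))_{j,k\in K}$, with $H_\emptyset=1$.

By Youla's normal form~\cite{Youla}, at each point $\zeta$ we can write $A=U\Sigma U^T$. Here $U$ is unitary and $\Sigma$ is block diagonal with blocks $\sigma_i\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$, where $\sigma_i\ge0$ and $i\le r/2$. We use this form only pointwise and never differentiate it. Put $s_i=(1+\sigma_i^2)^{-1/2}$ and $\Gamma=\mathrm{diag}(s_1,s_1,s_2,s_2,\dots)$. Then
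\begin{equation}\label{eq:normal}
R_2=U\Gamma U^*,\qquad B=\bar U\,\Sigma\,\Gamma^2U^*,\qquad \Delta=\prod_i(1+\sigma_i^2).
\end{equation}
In particular, $B$ is skew-symmetric and $\Delta\ge1$.

In the exterior algebra of $\CC^r$, with its standard Hermitian norm,
\begin{equation}\label{eq:norm}
\Delta(\zeta)=\Big\|\sum_{I\text{ independent}}\alpha^I\zeta^{F(I)}\bigwedge_{e\in I}(u_e\wedge v_e)\Big\|^2 .
\end{equation}
Indeed, the sum is the exponential of $\sum_e\alpha_e\mu_e\,u_e\wedge v_e$. In terms of the orthonormal columns $U_l$ of $U$, this exponential is $\prod_i(1+\sigma_iU_{2i-1}\wedge U_{2i})$, whose squared norm is $\prod_i(1+\sigma_i^2)$.

The following bound is an instance of the standard comparison of Monge--Amp\`ere masses for functions of logarithmic growth~\cite{Taylor}.

\begin{lemma}\label{lem:mass}
For non-empty $K\subseteq[q]$ and any fixed values of the coordinates outside $K$, we have $\int_{\CC^K}H_K\le C$.
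\end{lemma}

\begin{proof}
Regard $\varphi=\log\Delta^2$ as a function on $\CC^K$. By~\eqref{eq:deriv}, its complex Hessian $\mathrm{Hess}\,\varphi$ is positive semidefinite with determinant $H_K$. With $\ell=r\max_k\bar d_k$ we have $0\le\varphi\le\ell\log(1+|\zeta|^2)+O(1)$, where the last term may depend on $\alpha$ and on the fixed coordinates.

Given a ball, put $\varphi_0=(\ell+1)\log(1+|\zeta|^2)-M$, with $M$ so large that $\varphi-\varphi_0>1$ on the ball. Outside a compact set, $\varphi-\varphi_0<-1$. Choose a smooth convex function $f$ with $f(t)=0$ for $t\le-1$ and $f(t)=t$ for $t\ge1$, and let $\varphi_1=\varphi_0+f(\varphi-\varphi_0)$. Since $0\le f'\le1$ and $f''\ge0$,
\[
\mathrm{Hess}\,\varphi_1\succeq(1-f')\,\mathrm{Hess}\,\varphi_0+f'\,\mathrm{Hess}\,\varphi\succeq0 .
\]
Moreover, $\varphi_1=\varphi$ on the ball, and $\varphi_1-\varphi_0$ has compact support. So $(\partial\dbar\varphi_1)^{|K|}-(\partial\dbar\varphi_0)^{|K|}$ is the differential of a compactly supported form, and Stokes' theorem gives
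\[
\int_{\text{ball}}H_K\le\int_{\CC^K}\det\mathrm{Hess}\,\varphi_1=\int_{\CC^K}\det\mathrm{Hess}\,\varphi_0=\int_{\CC^K}\frac{(\ell+1)^{|K|}}{(1+|\zeta|^2)^{|K|+1}} .
\]
The last integral is finite and depends only on $\ell$ and $|K|$.
\end{proof}

\subsection{The kernel}\label{sec:kernel}

For $e\in P_k$, $k\ge1$, write $k(e)=k$ and
\[
h_e(z,\zeta)=\sum_{j=0}^{d_e-1}z_k^{\,j}\,\zeta_k^{\,d_e-1-j},\qquad\text{so that}\quad(z_k-\zeta_k)h_e=\mu_e(z)-\mu_e(\zeta).
\]

\begin{lemma}\label{lem:kernel}
For every $z$ there is an element $g$ with $Dg=0$ and $[g]_\emptyset(z)=1$ such that, for all $K\subseteq[q]$,
\begin{equation}\label{eq:kernel}
[g]_K=\sum_{(X,W)}\alpha^X\,z^{F(X\setminus W)}\,\gamma_{X,W}(\zeta)\prod_{w\in W}h_w(z,\zeta).
\end{equation}
The sum runs over the sets $X$ and their witness sets $W$ with $\{k(w):w\in W\}=K$. The functions $\gamma_{X,W}$ are smooth, do not depend on $z$, and satisfy
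\begin{equation}\label{eq:gamma}
|\gamma_{X,W}|\le C\,\Delta^{-1/2}H_K^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Adjoin two columns $\xi,\psi$ of $r$ further variables each. All variables anticommute, and $D\xi=D\psi=0$. Let $\langle\,\cdot\,\rangle$ extract the coefficient of $\prod_{l=1}^r\psi_l\xi_l$, which is a polynomial in $\theta$ and $\eta$. This operation commutes with $D$.

In a two-sided system let $\Pi$ be the projection onto the second group of coordinates. Otherwise let $\Pi=\frac12\Id$. In the two-sided case $A$, and hence $B$, is block off-diagonal. In both cases, therefore,
\begin{equation}\label{eq:Pi}
\Pi B-(\Pi B)^T=\Pi B+B\Pi=B .
\end{equation}
Define
\begin{gather*}
\chi=\xi+\Pi B\psi,\qquad \Omega_e=(u_e^T\chi)(v_e^T\chi),\qquad \Theta=\sum_{e\notin P_0}\alpha_eh_e\,\theta_{k(e)}\Omega_e,\\
g=\big\langle\exp(\psi^T\xi+D\Theta)\big\rangle .
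\end{gather*}
The exponent is even, nilpotent and annihilated by $D$, so $Dg=0$. Since $h_e$ is holomorphic,
\[
D\Theta=\sum_{e\in E}\alpha_e\big(\mu_e(z)-\mu_e(\zeta)\big)\Omega_e-\sum_{e\notin P_0}\alpha_eh_e\,\theta_{k(e)}D\Omega_e .
\]
At $\zeta=z$ the first sum vanishes, so $[g]_\emptyset(z)=\langle\exp(\psi^T\xi)\rangle=1$.

\emph{Expansion.} By~\eqref{eq:deriv},
\begin{equation}\label{eq:DOmega}
\begin{aligned}
D\Omega_e&=(u_e^TD\chi)(v_e^T\chi)-(u_e^T\chi)(v_e^TD\chi),\\
D\chi&=-\sum_j\eta_j\,\Pi R_1Z_jR_2\,\psi .
\end{aligned}
\end{equation}
Put $\mathcal Q=\psi^T\xi-\sum_e\alpha_e\mu_e(\zeta)\Omega_e=\psi^T\xi-\frac12\chi^TA\chi$. We have $\Omega_e^2=0$, $\Omega_eD\Omega_e=0$ and $\theta_k^2=0$. Expanding the exponential therefore gives~\eqref{eq:kernel}, with
\begin{equation}\label{eq:gammadef}
\gamma_{X,W}=\Big[\Big\langle \exp(\mathcal Q)\prod_{e\in X\setminus W}\Omega_e\prod_{w\in W}\big(-\theta_{k(w)}D\Omega_w\big)\Big\rangle\Big]_K .
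\end{equation}
At this stage the sum runs over all $W\subseteq X\subseteq E$ such that $W$ consists of one element of each $P_k$, $k\in K$.

Substitute the first line of~\eqref{eq:DOmega}. Every resulting term contains the factors $u_e^T\chi$ and $v_e^T\chi$ for $e\in X\setminus W$, and one factor $f_w^T\chi$ with $f_w\in\{u_w,v_w\}$ for each $w\in W$. In the two-sided case $u_w^T\Pi=0$, so $u_w^TD\chi=0$ and only $f_w=u_w$ occurs. A product of such factors vanishes if the vectors are linearly dependent. Hence $\gamma_{X,W}=0$ unless $W$ is a witness set of $X$.

\emph{The factor $\Delta^{-1/2}$.} Fix $\zeta$. By~\eqref{eq:Pi},
\[
\mathcal Q=\psi^T\chi-\tfrac12\psi^TB\psi-\tfrac12\chi^TA\chi .
\]
Replace the variables $\xi,\psi$ by $\tilde\chi=U^T\chi$ and $\rho=\Gamma U^*\psi$. This linear substitution has determinant $\det\Gamma=\Delta^{-1}$, so $\langle\prod_l\rho_l\tilde\chi_l\rangle=\Delta^{-1}$.

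By~\eqref{eq:normal}, $\mathcal Q=\sum_i\mathcal Q_i$, where different summands involve disjoint sets of four variables. The first is
\[
\mathcal Q_1=s_1^{-1}(\rho_1\tilde\chi_1+\rho_2\tilde\chi_2)-\sigma_1(\rho_1\rho_2+\tilde\chi_1\tilde\chi_2),
\]
and the others have the same form. Since $\rho_1\rho_2\tilde\chi_1\tilde\chi_2=-\rho_1\tilde\chi_1\rho_2\tilde\chi_2$ and $s_1^{-2}-\sigma_1^2=1$,
\[
\exp(\mathcal Q_1)=1+\mathcal Q_1+\rho_1\tilde\chi_1\rho_2\tilde\chi_2 .
\]
This cancellation is the reason for the choice of $B$. All coefficients of $\exp(\mathcal Q_i)$ have modulus at most $s_i^{-1}$, so all coefficients of $\exp(\mathcal Q)$ have modulus at most $\prod_is_i^{-1}=\Delta^{1/2}$. Thus
\begin{equation}\label{eq:moment}
|\langle\exp(\mathcal Q)\,\mathfrak m\rangle|\le\Delta^{-1/2}\quad\text{for every monomial $\mathfrak m$ in $\rho,\tilde\chi$.}
\end{equation}

\emph{The factor $H_K^{1/2}$.} For $f\in\CC^r$, the linear form $f^T\chi=f^T\bar U\tilde\chi$ has coefficients of modulus at most $\|f\|$. Since $R_2\psi=U\rho$,
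\[
f^TD\chi=-\sum_{l}\sum_j\eta_j\,\ell_{f,l}(Z_j)\,\rho_l,\qquad\text{where }\ell_{f,l}(Z)=(f^T\Pi R_1ZU)_l .
\]
The functional $\ell_{f,l}$ has norm at most $\|f\|$ with respect to the Frobenius norm.

Insert these expressions in~\eqref{eq:gammadef} and expand all sums except those over $j$. The $\eta_j$ anticommute, so extracting the coefficient of $\prod_{k\in K}\theta_k\eta_k$ produces a determinant. We obtain at most $C$ terms, each of the form
\[
c'\cdot\langle\exp(\mathcal Q)\,\mathfrak m\rangle\cdot\det\big(\ell_w(Z_j)\big)_{w\in W,\,j\in K},
\]
where $|c'|\le C$ and each $\ell_w$ is one of the functionals above, with $f\in\{u_w,v_w\}$. The determinant is the pairing of $\bigwedge_w\ell_w$ with $\bigwedge_{j\in K}Z_j$. By the Cauchy--Schwarz and Hadamard inequalities, its modulus is at most $H_K^{1/2}\prod_w\|\ell_w\|$. Together with~\eqref{eq:moment}, this proves~\eqref{eq:gamma}.
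\end{proof}

\subsection{Two integral estimates}\label{sec:ineq}

For a vector $\nu$ of positive integers, let
\[
J_\nu(\alpha)=\int_{\CC^q}\frac{|\zeta^{\nu-\ind}|^2}{\Delta(\zeta)} ,\qquad \ind=(1,\dots,1).
\]
The first estimate shows that convergence of these integrals forces almost independent sets to exist. The second derives convergence from a fractional solution.

\begin{lemma}\label{lem:key}
Let $L\in\Z_{\ge0}^q$ and $\Lambda=\prod_k\{L_k+1,\dots,L_k+\bar d_k\}$. If $J_\nu(\alpha)<\infty$ for all $\nu\in\Lambda$, then
\[
1\le C\sum_{X}|\alpha^X|\,J_{F(X)}(\alpha)^{1/2},
\]
where $X$ runs over the almost independent sets with $F(X)\in\Lambda$.
\end{lemma}

\begin{proof}
Let $|z_k|<1$ for all $k$, and let $\tau\ge2$. Choose a smooth function $\kappa:\CC\to[0,1]$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Put
\[
\kappa_k=\kappa(\zeta_k/\tau),\qquad\beta_k=\frac{\dbar_k\kappa_k}{\zeta_k-z_k}.
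\]
The function $\beta_k$ is smooth, is supported on $\tau\le|\zeta_k|\le2\tau$, and is $O(\tau^{-2})$. Hence $\int_\CC|\beta_k|^2=O(\tau^{-2})$. Also $D(\kappa_k+\beta_k\theta_k\eta_k)=0$.

Apply \cref{lem:cauchy} to $\zeta^Lg\prod_k(\kappa_k+\beta_k\theta_k\eta_k)$, with $g$ from \cref{lem:kernel}. This gives
\begin{equation}\label{eq:cut}
z^L=(-1/\pi)^q\sum_{K\subseteq[q]}\int_{\CC^q}\zeta^L[g]_K\prod_{k\in K}\kappa_k\prod_{k\notin K}\beta_k .
\end{equation}
By~\eqref{eq:kernel} and~\eqref{eq:gamma}, up to a factor that depends on $\alpha$ but not on $\zeta$ or $\tau$, the function $|\zeta^L[g]_K|$ is bounded by
\[
\sum_{\nu\in\Lambda}|\zeta^{\nu-\ind}|\,\Delta^{-1/2}H_K^{1/2}.
\]
By \cref{lem:mass} and Fubini's theorem, $\int_{\CC^q}H_K\prod_{k\notin K}|\beta_k|^2=O(\tau^{-2(q-|K|)})$. The Cauchy--Schwarz inequality now shows that the terms of~\eqref{eq:cut} with $K\ne[q]$ tend to zero as $\tau\to\infty$. It also shows that the displayed bound is integrable for $K=[q]$. By dominated convergence,
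\[
z^L=(-1/\pi)^q\sum_{(X,W)}\alpha^Xz^{F(X\setminus W)}\int_{\CC^q}\zeta^L\,\gamma_{X,W}\prod_{w\in W}h_w ,
\]
where now $W=\{w_1,\dots,w_q\}$ with $w_k\in P_k$.

Expand the $h_w$. Every resulting integral converges absolutely, so both sides are polynomials in $z$, and we compare the coefficients of $z^L$. A term contributes only if it takes from each $h_{w_k}$ the monomial with $j=L_k-F_k(X\setminus W)$. Its exponent of $\zeta_k$ is then
\[
L_k+d_{w_k}-1-j=F_k(X)-1 .
\]
Since $0\le j<d_{w_k}$, we have $F(X)\in\Lambda$. Finally, $|\int\zeta^{F(X)-\ind}\gamma_{X,W}|\le C J_{F(X)}^{1/2}$ by~\eqref{eq:gamma}, \cref{lem:mass} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:random}
Let $x\in\Pol$, and suppose that $\nu=F(x)$ is an integer point in the interior of $F(\Pol)\subseteq\R^q$. Let $c\in\R^E$ and $\varepsilon>0$. For $\lambda\ge1$ put $\alpha_e=\omega_e\lambda^{c_e}$, where the $\omega_e$ are independent and uniform in the unit disc. Then
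\[
\Ex\,J_\nu(\alpha)\le C'\lambda^{-2(c\cdot x-\varepsilon)},
\]
with a finite constant $C'$ that does not depend on $\lambda$.
\end{lemma}

\begin{proof}
Let $0<s<1$, let $\omega$ be uniform in the unit disc, and let $f_0,f_1\in\CC$ be not both zero. Then
\[
\Ex\,|f_0+f_1\omega|^{-2s}\le\frac4{1-s}\max\{|f_0|,|f_1|\}^{-2s}.
\]
If $|f_1|\le|f_0|/2$, this holds because $|f_0+f_1\omega|\ge|f_0|/2$. Otherwise it follows from $\Ex\,|\omega+f_0/f_1|^{-2s}\le\Ex\,|\omega|^{-2s}=1/(1-s)$. Integrating one variable at a time, we get
\begin{equation}\label{eq:small}
\Ex\,\Big|\sum_{I'\subseteq E}f_{I'}\,\omega^{I'}\Big|^{-2s}\le\Big(\frac4{1-s}\Big)^{|E|}|f_I|^{-2s}
\end{equation}
for all complex coefficients $f_{I'}$ and every $I$ with $f_I\ne0$.

Fix $\zeta$ with non-zero coordinates, and let $I$ be independent. Some coordinate of $\bigwedge_{e\in I}(u_e\wedge v_e)$ is non-zero. Apply~\eqref{eq:small} to that coordinate of the sum in~\eqref{eq:norm}. Since $\Delta\ge1$, we obtain, for $y=\ind_I$,
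\begin{equation}\label{eq:EDelta}
\Ex\,\Delta^{-1}\le\Ex\,\Delta^{-s}\le C_s\,\lambda^{-2s\,c\cdot y}\prod_k|\zeta_k|^{-2sF_k(y)},
\end{equation}
where $C_s$ depends only on $s$ and the system. Taking weighted geometric means extends~\eqref{eq:EDelta} to every $y\in\Pol$.

For $K\subseteq[q]$, consider the region in which $|\zeta_k|\ge1$ exactly for $k\in K$. Since $\nu$ is an interior point, some $y'\in\Pol$ has $F_k(y')>\nu_k$ for $k\in K$ and $F_k(y')<\nu_k$ for $k\notin K$. Choose $y\ne x$ close to $x$ on the segment from $x$ to $y'$, and then choose $s$ close to $1$. We can ensure that $s\,c\cdot y\ge c\cdot x-\varepsilon$, and that $\delta_k=sF_k(y)-\nu_k$ is positive for $k\in K$ and negative for $k\notin K$. By~\eqref{eq:EDelta}, the expected integrand of $J_\nu$ is at most
\[
C_s\,\lambda^{-2(c\cdot x-\varepsilon)}\prod_k|\zeta_k|^{-2-2\delta_k},
\]
which is integrable over the region. Summing over the $2^q$ regions completes the proof.
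\end{proof}

\subsection{Proof of the decomposition theorem}\label{sec:proof}

\begin{proof}[Proof of \cref{thm:main}]
Restrict $E$ to the support of $x$ and discard the phases that become empty. If no phase remains, the claim is the definition of $\Pol$. Otherwise $N_k=F_k(x)>0$ for all $k$. By the separation theorem it suffices to find, for each $c\in\R^E$, an almost independent set $X$ that satisfies~\eqref{eq:close} and $c\cdot X\ge c\cdot x$.

\emph{Auxiliary elements.} Put
\[
L_k=\lceil N_k\rceil-1,\qquad n_k=\bar d_k-1+\lceil N_k\rceil-\lfloor N_k\rfloor .
\]
Add $n_k+1$ new elements of size $1$ to each $P_k$. The two vectors of a new element are two new coordinate vectors, one in each group if the system is two-sided. In each phase, extend $c$ by zero on $n_k$ of the new elements and by $-M$ on the last one, where $M>2\|c\|_1$ for the original $c$.

The polytope $\Pol'$ of the enlarged system is the product of $\Pol$ and a unit cube. It is closed under decreasing coordinates towards zero, and the phases are disjoint. Hence
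\[
F(\Pol')\supseteq\prod_k\,[0,\,N_k+n_k+1].
\]
Let $\Lambda$ be as in \cref{lem:key}. Every $\nu\in\Lambda$ satisfies $0<N_k\le\nu_k\le N_k+n_k$, so it is an interior point of $F(\Pol')$. Using only the new elements of value zero, we can extend $x$ to a point $x^\nu\in\Pol'$ with $F(x^\nu)=\nu$ and $c\cdot x^\nu=c\cdot x$.

\emph{Comparison of exponents.} In the enlarged system choose $\alpha$ as in \cref{lem:random}. That lemma, applied to each $x^\nu$, shows that all $J_\nu$ with $\nu\in\Lambda$ are finite almost surely. Take expectations in \cref{lem:key}, using $|\alpha^X|\le\lambda^{c\cdot X}$ and Jensen's inequality. For all $\lambda\ge1$ this gives
\[
1\le C''\sum_X\lambda^{\,c\cdot X-c\cdot x+\varepsilon},
\]
where $X$ runs over the almost independent sets with $F(X)\in\Lambda$, and $C''$ does not depend on $\lambda$. Letting $\lambda\to\infty$ shows that some exponent is non-negative. There are finitely many sets and $\varepsilon>0$ is arbitrary. So one of these sets, say $X'$, has $c\cdot X'\ge c\cdot x$.

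\emph{Removal of the auxiliary elements.} By the choice of $M$, the set $X'$ contains no new element of value $-M$. Deleting its new elements gives an almost independent set $X$ of the original system with $c\cdot X\ge c\cdot x$. Finally,
\begin{align*}
F_k(X)&\le L_k+\bar d_k<N_k+\bar d_k,\\
F_k(X)&\ge L_k+1-n_k=\lfloor N_k\rfloor+1-\bar d_k>N_k-\bar d_k .\qedhere
\end{align*}
\end{proof}

\subsection{The bounds cannot be improved}

The examples use disjoint \emph{blocks}. A block consists of two origins and two terminals with unit margins, joined by two diagonal and two antidiagonal links. Each diagonal link shares an origin or a terminal with each antidiagonal link. Unions of $4$-cycles are a familiar obstruction to rainbow matchings; see~\cite[Remark~1.13]{AAB}.

\begin{proposition}\label{prop:sharp}
The following hold with unit sizes.
\begin{itemize}
\item[(a)] For every $p\ge2$ there is a plan $Y$ with integer phase flows such that every integer allocation on the support of $Y$ with the same requirements and phase flows exceeds the availabilities by at least $p-1$ units in total.
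\item[(b)] For every $q\ge2$ there is a fractional bipartite matching $x$ with $F_k(x)=2-2/q$ for all $k\in[q]$ such that every matching misses some $P_k$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $p-1$ blocks. Put the diagonal of block $k$ in $P_k$ and all antidiagonals in $P_p$, and let $Y=\frac12$ on all these links. Then $F_k(Y)=1$ for $k<p$. An integer allocation as in the statement uses one diagonal and one antidiagonal link in each block. They have different terminals, so they have the same origin.

(b) Take $q-1$ blocks. Put the diagonal of block $k$ in $P_k$ with value $1-k/q$, and its antidiagonal in $P_{k+1}$ with value $k/q$. Then $F_k(x)=2(1-k/q)+2(k-1)/q=2-2/q$. Within a block a matching meets at most one phase, so it meets at most $q-1$ phases in all.
\end{proof}

Part~(b) shows that the factor $2$ in \cref{thm:graph} is optimal. It also shows that the surplus of one unit in \cref{cor:quota} cannot be replaced by a smaller constant. To see this, add an origin and a terminal with margin $2$, put all missing links in one further phase, and take every $N_k=1$.

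\section{Numerical illustrations}\label{sec:examples}

\subsection{A ring}\label{sec:ring}

Let $m=n=2\ell$ with $\ell\ge2$, unit margins, and indices taken modulo $2\ell$. The links $(j,j)$ form $P_1$ and have time $1$. All other links form $P_2$. Among them, the links $(j+1,j)$ have time $1$ and the rest have time $M>1$. Prescribe $N_1=N_2=\ell$.

The plan $Y$ with value $\frac12$ on every fast link shows that $\OPT_\R=2$. The fast links form one cycle, and each of its two perfect matchings uses a single phase. Hence $\OPT=M+1$.

Now serve the terminals $j=s,\dots,s+\ell-1$ from origin $j+1$, and every other terminal $j$ from origin $j$. This allocation has total time $2$ and exact phase flows. Only origin $s+\ell$ exceeds its availability, and $(s+\ell,s+\ell)$ is a witness. The average over the $2\ell$ values of $s$ is $Y$. One spare unit thus lowers the time from $M+1$ to $2$.

\subsection{The counterexample of Kamalahasan et al.}

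In~\cite[Section~4.4]{KPK}, $a=b=(1,2)$, $P_1=\{(2,2)\}$, $P_2=\{(1,2),(2,1)\}$ and $P_3=\{(1,1)\}$. No integer plan uses all three phases. The real plan on the left below does, and it decomposes as
\[
\begin{pmatrix}1/2&1/2\\1/2&3/2\end{pmatrix}
=\frac12\begin{pmatrix}1&1\\0&1\end{pmatrix}+\frac12\begin{pmatrix}0&0\\1&2\end{pmatrix}.
\]
Its phase flows $(\frac32,1,\frac12)$ are rounded to $(1,1,1)$ and $(2,1,0)$. Both allocations meet the requirements. Their witnesses are $(1,2)$ and $(2,1)$, respectively.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to other rounding theorems}

The Birkhoff--von Neumann theorem extends to two laminar families of constraints, and in general no further~\cite{BCKM}. \Cref{thm:transport} gives the exact price of a third partition. Since parallel links are allowed, it applies to every axial three-index transportation problem. Iterative rounding also handles three or more families~\cite{LOSZ}, but it may violate every constraint of the relaxed families. Here the total violation does not depend on $m$ or $n$. The tolerance $\bar d_k$ in~\eqref{eq:close} corresponds to the one extra job per machine in the theorem of Shmoys and Tardos~\cite{ST}.

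On a single cycle, the existence of a rounding with few violations is a discrete relative of the theorem of Stromquist and Woodall~\cite{SW} on unions of arcs on which several measures agree. Hogan, Scott and Tsarev~\cite{HST} use necklace splitting to find nearly color-balanced perfect matchings. The case $N_1=\dots=N_p=1$ of \cref{cor:quota} also follows from the topological Hall theorems of~\cite{AH,AB}.

\subsection{Relation to fair representation}

Aharoni et al.~\cite{AAB} ask for matchings that contain nearly a proportional share of each class of an edge partition. In a simple graph of maximum degree $\delta$, the constant vector $1/(\delta+1)$ lies in the matching polytope by Vizing's theorem. \Cref{thm:graph} therefore gives a matching with at least $\lfloor|P_k|/(\delta+1)\rfloor-1$ edges of every class. This implies the bound $\lfloor|P_k|/(\delta+2)\rfloor$ of their Conjecture~1.14 whenever all classes have at least $(\delta+1)(\delta+2)$ edges. In the same way, constant vectors in two-sided systems give almost fair representation in the sense of~\cite{AAB,ABKZ} for bipartite graphs and for two matroids representable over $\CC$.

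\subsection{Limitations and extensions}

\Cref{thm:main} is an existence theorem. We obtain a polynomial algorithm only for transportation problems with unit sizes and fixed $p$. The question of~\cite{BKV} whether constant loss can be achieved in polynomial time for unbounded $p$ is not answered here. The proof needs vectors over $\CC$ and does not cover other matroids. The phases must be disjoint, and the theorem does not let the planner choose the origins at which the spare units are held. In non-bipartite graphs, $x$ must lie in the convex hull of the $b$-matchings, which is stronger than satisfying the degree constraints.

\section{Conclusions}\label{sec:conclusions}

Prescribing the flows of $p$ phases destroys the integrality of the transportation problem. It is restored by $p-1$ spare units of supply, and in general by no fewer. With these units, every real plan with integer margins and phase flows is an average of integer allocations that use no new link and meet all requirements and phase flows exactly. The underlying decomposition, with one witness per phase, also holds for weighted phase flows, for matchings in arbitrary graphs and for linear matroid parity over the complex numbers.

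\end{document}
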